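# Disentangling Direct and Indirect Interactions Without Sparsity in Long Polytomous Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Item response models explain the dependence between answers by a few latent traits. When items also interact directly, the two sources of dependence must be separated, which is usually done by assuming that the direct interactions are sparse. We show that for long tests sparsity can be dropped. We consider $d$ polytomous items, a bounded number $r$ of traits with bounded and spread-out loadings, and an unknown trait density with bounded Fisher information and exponential tails. The direct interactions may be dense and even of low rank, provided that they have bounded row sums and cause no phase transition. A polynomial-time estimator then recovers $r$, the row space of the loadings, and the direct interaction matrix except for $r(r+1)/2$ parameters. For $d^2\operatorname{polylog} d\le n\le d^3$ samples, its Frobenius error is $d/\sqrt n$ up to logarithmic factors. For the interaction matrix, this is optimal even if the traits are observed. The exceptional parameters are in general not identifiable, but they are asymptotically identifiable if the traits are normal.

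## 1 Introduction

In this work, we ask when latent traits can be told apart from direct interactions between the items of a test. We consider answers $x\in\prod_{i=1}^d\{0,\dots,m_i\}$ and traits $z\in\mathbb R^r$. The answers are encoded by the indicators $\bar x=(\mathbf 1[x_i=a])_{i\in[d],\,a\in[m_i]}\in\{0,1\}^m$, where $m=\sum_i m_i$. The model is

$$p(x\mid z)=\exp\Big\{\tfrac12\bar x^\top S\bar x+h^\top\bar x+z^\top R\bar x-d\,\psi(z)\Big\},\qquad z\sim\pi. \tag{1}$$

Here, the symmetric matrix $S$ of *direct interactions* has groups $S_{ij}\in\mathbb R^{m_i\times m_j}$ with $S_{ii}=0$. The vector $h$ contains the main effects, $R\in\mathbb R^{r\times m}$ contains the *loadings*, and $\psi$ normalizes. Only $x$ is observed. The score $R\bar x$ is sufficient for $z$, so measuring the traits requires the row space of $R$.

The fused latent and graphical models of [Chen *et al.*, 2016] and [Nussbaum and Giesen, 2020] use the special trait density $\pi(z)\propto\exp\{d\psi(z)-|z|^2/2\}$. It makes the marginal distribution of $x$ a pairwise model with interaction matrix $S+R^\top R$. Hence, the data determine only this sum, and a structural assumption is needed to split it. The assumption that these authors use is (group) sparsity of $S$.

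Sparsity leaves out an important case. The main rival to a general trait is *mutualism*, the theory that many weak direct interactions produce the observed correlations [van der Maas *et al.*, 2006]. Such interactions are dense and can have low rank. A sparse + low-rank decomposition attributes them to traits by construction.

We show that this obstacle comes from the special trait density, which [Chen *et al.*, 2016] introduced for technical convenience. For ordinary trait densities, such as the normal one, the separation is possible without sparsity. The reason is that the vector of conditional logits of the answers is approximately

$$S\bar x+h+R^\top\zeta(x),$$

where $\zeta(x)$ is the maximum likelihood estimate of the traits. The direct interactions contribute a linear function of $\bar x$, however dense they are. In contrast, $\zeta$ is not linear, because the precision of a test varies along the trait scale. The nonlinear part of the logits therefore reveals $R$, and the linear part then reveals $S$.

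## 2 Contributions and Related Work

Let $P$ be the orthogonal projection onto the row space of $R$, and let

$$S^\circ=S-PSP.$$

The omitted part $PSP$ has $r(r+1)/2$ free parameters. All our positive results about Model (1) concern large $d$ under Assumption 1. It requires bounded parameters, spread-out loadings, a regular trait density, and the absence of phase transitions. Theorem 1 shows that $r$, $P$, and $S^\circ$ are asymptotically identifiable, and that all of $S$ is if the traits are normal. Theorem 2 gives a polynomial-time estimator of $(r,P,S^\circ)$. Theorem 3 shows that its rate for $S^\circ$ is optimal up to logarithmic factors.

The closest work is [Nussbaum and Giesen, 2020], which builds on [Chandrasekaran *et al.*, 2012] and [Chen *et al.*, 2016]. It proves consistency of a regularized likelihood estimator for group-sparse $S$ under an irrepresentability-type condition. We need neither sparsity nor irrepresentability, and we never evaluate a partition function. Our results do not contain theirs, because the trait densities differ. Also, a dense $S$ has order $d^2$ parameters and needs correspondingly many samples.

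Dense interactions are estimated in Frobenius norm by [Dagan *et al.*, 2021], for known external fields. [Shah *et al.*, 2022] allow an unobserved field for each sample. Their guarantees depend on the metric entropy of the set of admissible fields and do not concern loadings or the number of traits.

Every Ising model has an item response representation [Kruis and Maris, 2016; Marsman *et al.*, 2018]. In the other direction, [Holland, 1990] conjectured that long tests are approximately pairwise log-linear, and [Zhang and Stout, 1997] gave counterexamples. We turn the deviation from a pairwise model into a means of estimation. Related ideas are identification through varying variances [Rigobon, 2003; Graham, 2008] and the characterization of conjugate priors by linear posterior means [Diaconis and Ylvisaker, 1979]. Our estimator uses node-wise logistic regression [Ravikumar *et al.*, 2010] and the dissimilarity measure of [Zhang *et al.*, 2017]. Further borrowed techniques are credited where they appear.

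## 3 Identifiability of the Model

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms. The blocks of $v\in\mathbb R^m$ and $R$ that belong to item $i$ are $v_i$ and $R_i$. The vector $x^{i\to0}$ is $x$ with its $i$-th answer replaced by $0$. The pair $(X,Z)$ is a random draw from Model (1).

**Assumption 1.** *For a constant $M\ge1$, the following holds.*

*(a) We have $1\le r\le M$ and $m_i\le M$. The absolute entries of $h$ and $R$ and the $\ell_1$-norms of the rows of $S$ are at most $M$. Moreover, $RR^\top\succeq(d/M)I$.*

*(b) The density $\pi$ is weakly differentiable, $\mathbb E|\nabla\log\pi(Z)|^2\le M$, and $\mathbb E\,e^{|Z|/M}\le2$.*

*(c) For all $z\in\mathbb R^r$ and all $w\in\mathbb C^m$ with $\|w\|_\infty<1/M$, we have $\mathbb E[\exp(w^\top\bar X)\mid Z=z]\ne0$.*

Part (a) says that each trait affects a positive fraction of the items. Part (b) covers normal and logistic densities and their finite mixtures. Part (c) is the absence of a phase transition in the sense of Lee and Yang. The next lemma shows that it holds for strong interactions within small groups of items (*testlets*), combined with weak interactions of any pattern between them.

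**Lemma 1.** *Partition the items into testlets of size at most $k$. For testlets $A\neq B$, let*

$$\beta_{AB}=\min_{f,g}\max_{x}\big|\bar x_A^\top S_{AB}\bar x_B-f(x_A)-g(x_B)\big|.$$

*If $\sum_{B\ne A}\beta_{AB}\le\beta<1$ for all $A$, then Assumption 1(c) holds for all $M\ge M_0(k,\beta)$.*

*Proof.* We adapt the induction of [Barvinok and Barvinok, 2021], who treat binary variables. Choose $\vartheta\in(0,\pi/4)$ and $\epsilon>0$ with $\epsilon+\beta\tan\vartheta\le\vartheta$. Consider any system of finite-valued sites with real pair potentials satisfying $\sum_B\|\phi_{AB}\|_\infty\le\beta$ and complex single-site potentials satisfying $|\operatorname{Im}w_A|\le\epsilon$. We claim that its partition function $\Xi$ is nonzero and that its complex marginals satisfy $\sum_s|\operatorname{Im}\nu_A(s)|\le\tan\vartheta$. The lemma follows by taking the testlets as sites.

We use induction on the number of sites, starting from the empty system. Fix $A$ and write $\Xi=\sum_se^{w_A(s)}\Xi_s(1)$. Here, $\Xi_s(t)$ is the partition function of the other sites with $t\phi_{AB}(s,\cdot)$ added to $w_B$. By induction, $\Xi_s(t)\neq0$ and $|\operatorname{Im}\frac{d}{dt}\log\Xi_s(t)|\le\beta\tan\vartheta$. Since $\Xi_s(0)$ does not depend on $s$, all terms of $\Xi$ lie in a sector of angle $2\vartheta$. Hence $\Xi\ne0$.

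The numbers $\nu_A(s)$ sum to one and have arguments in an interval $[-\vartheta_1,\vartheta_2]\ni0$ of length $2\vartheta$. If their positive imaginary parts sum to $y>0$, then the negative ones sum to $-y$. Summing the real parts gives $1\ge y(\cot\vartheta_1+\cot\vartheta_2)\ge2y\cot\vartheta$, which proves the claim. ∎

Constants $c,C>0$ may change from line to line. They depend only on $M$ and on other fixed parameters of the statement at hand, never on $d$ or $n$. Throughout, $d$ is large in terms of these parameters.

**Theorem 1.** *Consider two models $(S,h,R,\pi)$ and $(\tilde S,\tilde h,\tilde R,\tilde\pi)$ that satisfy Assumption 1 and have the same marginal distribution of $x$.*

*(a) It holds that $r=\tilde r$ and $\|P-\tilde P\|_F+\|S^\circ-\tilde S^\circ\|_F\le C\log d/\sqrt d$.*

*(b) If both trait densities are normal, then $\|S-\tilde S\|_F\to0$ as $d\to\infty$, uniformly over all such pairs.*

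*(c) Part (b) fails for general trait densities. Every model that satisfies Assumption 1 and the condition of Lemma 1 has the same marginal as a second model with $\|S-\tilde S\|_F\ge c$, which satisfies Assumption 1 with a larger constant.*

Note that dense interactions of size $1/d$ have Frobenius norm of order one, so the bound in (a) resolves them. The second model in (c) has the same loadings and essentially only relabels the trait scale. We prove Theorem 1 in Section 4.3. The rest of this section provides the tools.

### 3.1 Regularity

Let $\mu(z)=\mathbb E[\bar X\mid Z=z]$, with Jacobian $\partial\mu(z)=\operatorname{Cov}(\bar X\mid z)R^\top$. Then $\nabla\psi=R\mu/d$, and $J=\nabla^2\psi$ is the test information per item. For $\theta\in\mathbb R^{m_i}$, let $\Lambda(\theta)=\log(1+\sum_ae^{\theta_a})$ and $\sigma=\nabla\Lambda$. Thus,

$$\mathbb E[\bar X_i\mid X_{-i},Z]=\sigma\big((S\bar X+h)_i+R_i^\top Z\big).$$

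**Lemma 2.** *Assume parts (a) and (c) of Assumption 1.*

*(i) The function $\mu$ extends holomorphically to a tube $\mathbb T=\{z\in\mathbb C^r:|\operatorname{Im}z|<c\}$. There, its entries and their first two derivatives are bounded by $C$.*

*(ii) If $\|v\|_\infty\le1$, then $\mathbb P(|v^\top(\bar X-\mu(z))|\ge td\mid Z=z)\le2e^{-cdt^2}$ for all $z$ and all $t>0$.*

*(iii) Fix $L$. For $|z|\le L$, we have $\operatorname{Cov}(\bar X\mid z)\succeq cI$. Consequently, $J(z)\succeq cI$, $\partial\mu(z)^\top\partial\mu(z)\succeq cdI$, and*

$$|\nabla\psi(z')-\nabla\psi(z)|\ge c\min\{|z'-z|,1\}\quad\text{for all }z'\in\mathbb R^r. \tag{2}$$

*Proof.* The passage from zero-freeness to bounded derivatives is standard, see [Chen *et al.*, 2021]. Let $\Xi(v)=\sum_x\exp\{\frac12\bar x^\top S\bar x+(h+v)^\top\bar x\}$. Let $v=R^\top z+w$ with real $z$ and complex $\|w\|_\infty\le1/(2M)$. For every coordinate $j\in[m]$ and complex $|s|<1/(2M)$,

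$$0\ne\Xi(v+se_j)/\Xi(v)=1+(e^s-1)\,\partial_j\log\Xi(v).$$

The values $e^s-1$ cover a disc around zero, so $|\partial_j\log\Xi(v)|\le C$. Now Cauchy's estimate gives (i). It also bounds the second derivative of $s\mapsto\log\Xi(R^\top z+sv)$ by $Cd$ for $|s|\le1/(4M)$ and $\|v\|_\infty\le 1$. Chernoff's bound gives (ii) for $t\le2$, and larger $t$ are trivial.

For (iii), we condition on $Z=z$ and use the orthogonality argument of [Chatterjee, 2007]. Given $v\in\mathbb R^m$, put $Y_i=v_i^\top(\bar X_i-\mathbb E[\bar X_i\mid X_{-i}])$ and $Y=\sum_iY_i$. Each $Y_i$ is orthogonal to all functions of $X_{-i}$, and all conditional category probabilities are at least $c$. Hence,

$$\operatorname{Cov}(v^\top\bar X,Y)=\sum_i\mathbb EY_i^2\ge c|v|^2.$$

For $j\neq i$, replacing $X_i$ by $0$ changes $Y_j$ by at most $C|v_j|\|S_{ij}\|$. Thus $|\mathbb EY_iY_j|\le C|v_i||v_j|\|S_{ij}\|$, and so $\mathbb EY^2\le C|v|^2$. Cauchy–Schwarz gives $\operatorname{Var}(v^\top\bar X)\ge c|v|^2$. Finally, (2) follows from convexity of $\psi$ and strong convexity on the ball of radius $L+1$. ∎

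In particular, $\Delta=R\bar X/d-\nabla\psi(Z)$ satisfies $\mathbb E[|\Delta|^4\mid Z]\le C/d^2$. The next lemma says that an analytic function that is large somewhere is rarely small.

**Lemma 3.** *For all $\kappa,\delta>0$ there is $t=t(M,\kappa,\delta)>0$ with the following property. Let $\pi$ satisfy Assumption 1(b), and let $\phi$ be holomorphic on $\mathbb T$ with $|\phi|\le\kappa$. If $|\phi(z)|\ge1/\kappa$ at some real point with $|z|\le\kappa$, then $\pi(|\phi|\le t)\le\delta$.*

*Proof.* Since $\int|\nabla\pi|\le\sqrt M$, the Sobolev and Hölder inequalities give $\pi(E)\le C\operatorname{vol}(E)^{1/r}$ for all measurable $E$. Moreover, $\pi$ has mass at most $\delta/2$ outside of a fixed ball. Suppose that the claim fails for $t=1/j$ with a function $\phi_j$, for every $j\in\mathbb N$. Then $|\phi_j|\le1/j$ on a subset of this ball of volume at least $c$. By Montel's theorem, a subsequence converges locally uniformly. The limit is not identically zero on $\mathbb R^r$, yet its real zero set has positive volume. This is impossible for an analytic function. ∎

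### 3.2 Transversality

Fix $L\ge3$. Let $F(s)$ be the maximizer of $z^\top s-\psi(z)$ over $|z|\le L$, and define

$$\zeta(x)=F(R\bar x/d),\qquad\theta(x)=S\bar x+h+R^\top\zeta(x).$$

By strong convexity, $F$ is $C$-Lipschitz. Also, $F(\nabla\psi(z))=z$ for $|z|\le L$, and $\nabla\psi(F(s))=s$ whenever $|F(s)|<L$.

Let $q_i(x)=\mathbb E[\bar X_i\mid X_{-i}=x_{-i}]$. First, we show that $\theta$ describes these observable conditional probabilities up to an error of order $1/d$.

**Lemma 4.** *Under Assumption 1, for every item $i$,*

$$\mathbb E\big[\,|q_i(X)-\sigma(\theta_i(X))|^2\,\mathbf 1[|\zeta(X)|\le L-1]\,\big]\le C/d^2.$$

*Proof.* Put $\zeta^i=\zeta(X^{i\to0})=\zeta(X)+O(1/d)$ and $U=Z-\zeta^i$. The event $\mathcal E=\{|\zeta^i|<L\}$ depends only on $X_{-i}$ and contains the event in the statement. On $\mathcal E$, we have $\nabla\psi(\zeta^i)=R\bar X/d+O(1/d)$, so (2) gives $\min\{|U|,1\}\le C(|\Delta|+1/d)$. Lemma 2(ii) and the bound $\mathbb E|Z|^8\le C$ therefore imply

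$$\mathbb E[|U|^4\mathbf 1_{\mathcal E}]\le C/d^2. \tag{3}$$

As in [Diaconis and Ylvisaker, 1979], the identity $\int\nabla_z\big(\pi(z)p(x\mid z)\big)dz=0$ yields

$$\mathbb E[R\bar X-d\nabla\psi(Z)+\nabla\log\pi(Z)\mid X]=0.$$

By Lemma 2(i), $\nabla\psi(Z)=\nabla\psi(\zeta^i)+J(\zeta^i)U+O(|U|^2)$. We insert this and condition on $X_{-i}$. On $\mathcal E$, this gives

$$\big|\mathbb E[U\mid X_{-i}]\big|\le C\,\mathbb E\big[\,|U|^2+(1+|\nabla\log\pi(Z)|)/d\ \big|\ X_{-i}\big]. \tag{4}$$

Finally, $q_i(X)=\mathbb E[\sigma((S\bar X+h)_i+R_i^\top Z)\mid X_{-i}]$. Expanding around $Z=\zeta^i$ shows that $|q_i(X)-\sigma(\theta_i(X))|$ is also bounded by a constant times the right-hand side of (4). Square this bound and use (3) and Assumption 1(b). ∎

Second, we show that $\zeta$ is at distance at least of order $1/\sqrt d$ from all affine functions of $\bar x$. This is much larger than the error in Lemma 4. The statement takes the place of tangent space transversality in sparse + low-rank theory.

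**Lemma 5.** *Under Assumption 1, let $\mathcal B\subseteq\{|z|\le L-1\}$ have mass $\pi(\mathcal B)\ge c_0>0$. Then, for all $u\in\mathbb R^r$ and $w\in\mathbb R^m$,*

$$\operatorname{Var}\big(u^\top\zeta(X)+w^\top\bar X\ \big|\ Z\in\mathcal B\big)\ge c\,\big(|u|^2/d+|w|^2\big).$$

*Proof.* Given $Z=z\in\mathcal B$, we have

$$\zeta(X)=z+J(z)^{-1}\Delta+O(|\Delta|^2).$$

Indeed, $|\zeta(X)-z|\le C|\Delta|$. If $|\zeta(X)|<L$, the expansion is Taylor's formula for $\nabla\psi$. Otherwise, $|\Delta|\ge c$ and it is trivial.

Put $v(z)=w+R^\top J(z)^{-1}u/d$, and let $\mathbb E_{\mathcal B}$ denote expectation given $Z\in\mathcal B$. By the law of total variance and Lemma 2(iii), the variance in question is at least

$$c\,\mathbb E_{\mathcal B}|v(Z)|^2-C|u|^2/d^2.$$

Since $|w|^2\le2|v(z)|^2+C|u|^2/d$, it suffices to prove $\mathbb E_{\mathcal B}|v(Z)|^2\ge c/d$ for $|u|=1$.

Let $b=\mathbb E_{\mathcal B}[J(Z)^{-1}u]$. Then $b^\top u\ge c$ and $|b|\le C$. Define $\phi(z)=b^\top u-b^\top J(z)b$, which equals $b^\top J(z)(J(z)^{-1}u-b)$ on $\mathcal B$. Centering $v(Z)$ gives

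$$\mathbb E_{\mathcal B}|v(Z)|^2\ge\frac1{Md}\,\mathbb E_{\mathcal B}|J(Z)^{-1}u-b|^2\ge\frac cd\,\mathbb E_{\mathcal B}\,\phi(Z)^2.$$

Now we use that scores are bounded, so that the test information cannot stay large along a ray. For all $s_0>0$,

$$\int_0^{s_0}b^\top J(sb)b\,ds=b^\top\big(\nabla\psi(s_0b)-\nabla\psi(0)\big)\le C.$$

Hence, there is $s\in[0,C]$ with $\phi(sb)\ge b^\top u/2$. The function $\phi$ is bounded and holomorphic on $\mathbb T$. Lemma 3 with $\delta=c_0/2$ thus gives $\mathbb E_{\mathcal B}\,\phi(Z)^2\ge c$. ∎

## 4 Consistency Analysis

We observe $2n+1$ independent respondents, which we split into a pilot sample $y^{(0)},\dots,y^{(n)}$ and a main sample $x^{(1)},\dots,x^{(n)}$. The estimator takes an integer upper bound $\bar r$ on the number of traits and two constants $\tau,K>0$. It has four steps.

1. **Select similar respondents.** For $l\in[n]$, let $t_l(x)=(\bar x-\bar y^{(0)})^\top\bar y^{(l)}/d$. Put $T=(t_1,\dots,t_{\bar r})$ and $\rho=\max_{l\in[n]}|t_l|$. Define the windows
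$$W=\{s:\rho(x^{(s)})\le\tau\},\qquad W_i=\{s:\rho((x^{(s)})^{i\to0})\le2\tau\}.$$
Note that $W\subseteq W_i$ for $d\geq 1/\tau$.

2. **Fit the conditional logits.** Let $\mathcal V_i$ be the linear space of $\mathbb R^{m_i}$-valued functions
$$f(x)=g(T(x^{i\to0}))+G(T(x^{i\to0}))\,\bar x^{i\to0},$$
where the entries of $g$ and $G$ are polynomials of degree at most $\lceil\log_2d\rceil$. Let $\hat f_i$ solve the convex problem
$$\min_{f\in\mathcal V_i}\ \sum_{s\in W_i}\Big(\Lambda(f(x^{(s)}))-f(x^{(s)})^\top\bar x_i^{(s)}\Big)\quad\text{s.t.}\quad\|f(x^{(s)})\|_\infty\le K\ \text{ for }s\in W_i. \tag{5}$$

3. **Remove the linear part.** Let $\hat\Theta$ and $\mathbf X$ be the matrices with rows $(\hat f_i(x^{(s)}))_{i\in[d]}$ and $\bar x^{(s)}$ for $s\in W$, both with centered columns. With the pseudo-inverse $\mathbf X^+$, compute $\hat B=\mathbf X^+\hat\Theta$ and $\hat N=\hat\Theta-\mathbf X\hat B$.

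4. **Read off the parameters.** Let $\hat r$ be the number of singular values of $\hat N$ above $\sqrt n/\log d$. Let $\hat P$ be the projection onto the corresponding right singular vectors, and $\hat Q=I-\hat P$. Output $\hat r$, $\hat P$, and
$$\hat S=\hat B\hat Q+\hat Q\hat B^\top\hat P.$$

We have $\dim\mathcal V_i\le Cd\log^{\bar r}d$, so the estimator runs in polynomial time. Inverse polynomial accuracy suffices in (5), because the objective is strongly convex in the fitted values.

**Theorem 2.** *For all $M\ge1$ and $\delta\in(0,1)$ there are constants $\tau,K,C,d_0$ such that the following holds. Let $d\ge d_0$, $1\le\bar r\le M$, and $d^2\log^{\bar r+3}d\le n\le d^3$.*

*(a) If the data come from Model (1) under Assumption 1 with $r\le\bar r$, then with probability at least $1-\delta$ we have $\hat r=r$ and*

$$\|\hat P-P\|_F+\|\hat S-S^\circ\|_F\le C\varepsilon,\qquad\text{where}\quad\varepsilon=d\sqrt{\frac{\log^{\bar r}d}{n}}+\frac{\log d}{\sqrt d}.$$

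*(b) If the data come from a pairwise model $p(x)\propto\exp\{\frac12\bar x^\top S\bar x+h^\top\bar x\}$ in which $m_i$, $h$, and $S$ are bounded as in Assumption 1(a), then $\hat r=0$ with probability at least $1-\delta$.*

We add three comments. First, $PSP$ has entries of size $O(1/d)$, so $\hat S$ also estimates every entry of $S$ within $C\varepsilon$. Second, in the stated range of $n$, the rate $\varepsilon$ equals $d/\sqrt n$ up to logarithmic factors. Third, part (b) allows phase transitions. Hence, the estimator is also a test between a pure network and the presence of traits.

The next result shows that, up to logarithmic factors, hiding the traits does not make $S^\circ$ harder to estimate.

**Theorem 3.** *Let $M$ and $d$ exceed suitable absolute constants. Consider any estimator $\hat S$ that is given $N\ge d^2$ respondents together with their traits, as well as $h$, $R$, and $\pi$. Then there is a model satisfying Assumption 1 for which $\|\hat S-S^\circ\|_F\ge cd/\sqrt N$ with probability at least $1/3$.*

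### 4.1 Proof of Theorem 2

We start with part (a). Let $z_0,\dots,z_n$ be the traits of the pilot sample and $z^{(1)},\dots,z^{(n)}$ those of the main sample. Below we discard four events of probability at most $\delta/5$ each, and finitely many events of probability $o(1)$.

**Step 1: Local coordinates.** Choose $L\geq 3$ such that $|z_0|\le L-2$ with probability at least $1-\delta/5$. We use this $L$ in the definitions of $\zeta$ and $\theta$. Put

$$\Phi_l(z)=(\mu(z)-\mu(z_0))^\top\mu(z_l)/d,\qquad\Phi=(\Phi_1,\dots,\Phi_r).$$

The rows of $\partial\Phi(z_0)$ are $g(z_1),\dots,g(z_r)$, where $g(y)=\partial\mu(z_0)^\top\mu(y)/d$.

For a unit vector $e$, the function $e^\top g$ is bounded and holomorphic on $\mathbb T$. Its derivative at $z_0$ in direction $e$ is $|\partial\mu(z_0)e|^2/d\ge c$. Since its second derivatives are bounded, it satisfies the hypothesis of Lemma 3. We apply that lemma for $l=1,\dots,r$, each time with $e$ orthogonal to the previous rows. With probability at least $1-\delta/5$, every row then has distance at least $c$ from the span of the previous rows. Thus $\|\partial\Phi(z_0)^{-1}\|\le C$.

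The holomorphic inverse function theorem now provides constants $\varrho_1\in(0,1)$ and $\varrho_2>0$ with the following properties:

- On the complex ball $|z-z_0|<\varrho_1$, the map $\Phi$ is injective and $\|J(z)^{-1}\|\le C$.
- The inverse $\Psi$ of $\Phi$ is holomorphic on the polydisc $\|t\|_\infty<\varrho_2$. It takes values in this ball and is real for real $t$.

**Step 2: The windows localize the traits.** Let $\eta=\sqrt{\log d/d}$. By Lemma 2(ii) and a union bound, with probability $1-o(1)$ we have for all $s,l\in[n]$

$$t_l(x^{(s)})=\Phi_l(z^{(s)})+O(\eta),\qquad R\bar x^{(s)}/d=\nabla\psi(z^{(s)})+O(\eta). \tag{6}$$

For the first relation, apply the lemma to the two factors of each inner product in turn.

Call a point *covered* if it is within distance $\tau$ of one of $z_1,\dots,z_n$. The ball of radius $3M\log d$ misses mass at most $2/n$. It can be split into $O(\log^rd)$ cells of diameter $\tau$. For a cell of mass $p$, the probability that it contains a fresh draw but none of $z_1,\dots,z_n$ is $p(1-p)^n\le1/n$. So a fresh draw is uncovered with probability $O(\log^rd/n)$. With probability $1-o(1)$, the point $z_0$ is therefore covered, and at most $d$ of the $z^{(s)}$ are uncovered.

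Let $s\in W_i$, and let $z=z^{(s)}$ be covered. By (6), $|\Phi_l(z)|\le3\tau$ for all $l$. Choose $z_l$ within $\tau$ of $z$ and $z_{l'}$ within $\tau$ of $z_0$. For $u=\mu(z)-\mu(z_0)$, Lemma 2(i) gives

$$|u|^2/d=u^\top\mu(z)/d-u^\top\mu(z_0)/d\le|\Phi_l(z)|+|\Phi_{l'}(z)|+C\tau\le C\tau.$$

Hence $|\nabla\psi(z)-\nabla\psi(z_0)|=|Ru|/d\le C\sqrt\tau$, where $C$ does not depend on $\tau$. We now fix $\tau\le\varrho_2/6$ so small that (2) yields

$$|z^{(s)}-z_0|\le\varrho_1/2\quad\text{for all }s\in W_i\text{ with covered }z^{(s)}. \tag{7}$$

For these $s$, relation (6) also gives $\zeta(x^{(s)})=z^{(s)}+O(\eta)$, and so $|\zeta(x^{(s)})|\le L-1$.

**Step 3: A feasible approximation of the logits.** The functions

$$\Gamma(t)=J(\Psi(t))^{-1},\qquad\alpha(t)=\Psi(t)-\Gamma(t)\nabla\psi(\Psi(t))$$

are bounded and holomorphic on the polydisc. Let $\Gamma_*$ and $\alpha_*$ be their Taylor polynomials of degree $\lceil\log_2d\rceil$. By Cauchy's estimate, these have error $O(1/d)$ for $\|t\|_\infty\le\varrho_2/2$. With $t=(t_1,\dots,t_r)(x^{i\to0})$, define

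$$f_i(x)=(S\bar x+h)_i+R_i^\top\big(\alpha_*(t)+\Gamma_*(t)R\bar x^{i\to0}/d\big).$$

Then $f_i\in\mathcal V_i$. For all $s\in W_i$, we have $\|t\|_\infty\le2\tau$ and thus $\|f_i(x^{(s)})\|_\infty\le C$. We fix $K\geq 2M$ larger than this constant, so that $f_i$ is feasible for (5).

Let $s\in W_i$ with covered $z^{(s)}$, and write $x=x^{(s)}$. By (6) and (7), the point $z'=\Psi(t)$ is within $O(\eta)$ of $z^{(s)}$, and hence of $\zeta(x)$. Since $R\bar x/d=\nabla\psi(\zeta(x))$, one Newton step gives

$$\alpha(t)+\Gamma(t)R\bar x/d=z'+J(z')^{-1}\big(\nabla\psi(\zeta(x))-\nabla\psi(z')\big)=\zeta(x)+O(\eta^2).$$

Therefore,

$$|f_i(x^{(s)})-\theta_i(x^{(s)})|\le C\log d/d. \tag{8}$$

For the at most $d$ uncovered respondents in $W_i$, this difference is at most $C$.

**Step 4: The fitted logits.** We identify functions with their vectors of values on $W_i$. Let $\Pi_i$ be the orthogonal projection onto the values of $\mathcal V_i$. The function $\Lambda$ is strongly convex on $[-K,K]^{m_i}$, so the optimality condition of (5) gives

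$$c|\hat f_i-f_i|^2\le\langle\bar x_i-\sigma(f_i),\hat f_i-f_i\rangle\le\big(|\Pi_i(\bar x_i-q_i)|+|q_i-\sigma(f_i)|\big)\,|\hat f_i-f_i|.$$

Both $W_i$ and $\Pi_i$ are determined by the pilot sample and the answers $x^{(s)}_{-i}$. Given these, the vectors $\bar x_i^{(s)}-q_i(x^{(s)})$ are independent and centered, with covariance at most $I$. Hence,

$$\mathbb E|\Pi_i(\bar x_i-q_i)|^2\le\dim\mathcal V_i\le Cd\log^{\bar r}d.$$

For $|q_i-\sigma(f_i)|$, we use (8) and Lemma 4 on the covered respondents and a constant bound on the others. We sum over $i$ and apply Markov's inequality. With probability at least $1-\delta/5$,

$$\sum_{s\in W}\sum_{i=1}^d|\hat f_i(x^{(s)})-\theta_i(x^{(s)})|^2\le C\big(d^2\log^{\bar r}d+n\log^2d/d\big)\le Cn\varepsilon^2.$$

Let $\mathbf Z$ be the matrix with rows $\zeta(x^{(s)})$ for $s\in W$, with centered columns. We have shown that

$$\hat\Theta=\mathbf XS+\mathbf ZR+E,\qquad\|E\|_F\le C\sqrt n\,\varepsilon. \tag{9}$$

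**Step 5: Transversality in the sample.** Split $\{|z|\le L-2\}$ into a constant number of cells, so small that all possible functions $\Phi_l$ vary by at most $\tau/2$ on each cell. Let $\mathcal B$ be the cell that contains $z_0$. Cells of very small mass have small total mass. Hence, for a suitable constant $c_0$, we have $\pi(\mathcal B)\ge c_0$ except with probability $\delta/5$.

With probability $1-o(1)$, at least $c_0n/2$ main respondents have their traits in $\mathcal B$. By (6), all of them belong to $W$. Given $\mathcal B$ and the set of these respondents, their vectors $(\sqrt d\,\zeta(x),\bar x)$ are independent and identically distributed. These vectors have squared norm at most $Cd$. Their covariance is at least $cI$ by Lemma 5. Their sample covariance deviates from it by $O(d/\sqrt n)=o(1)$ in expected Frobenius norm. Adding the other respondents of $W$ can only increase a centered sum of squares. Thus, with probability $1-o(1)$,

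$$|\mathbf Zu+\mathbf Xw|^2\ge cn\big(|u|^2/d+|w|^2\big)\quad\text{for all }u,w. \tag{10}$$

**Step 6: Separation.** By (10), $\mathbf X$ has full column rank and $\|\mathbf X^+\|\le C/\sqrt n$. Put $H=\mathbf X^+\mathbf Z$ and $\mathbf Z^\perp=\mathbf Z-\mathbf XH$. Then (9) gives

$$\hat B=S+HR+\mathbf X^+E,\qquad\hat N=\mathbf Z^\perp R+E^\perp,\qquad\|E^\perp\|_F\le\|E\|_F.$$

We apply (10) with $u=Rv$ and $w=-HRv$. Since $|Rv|^2\ge(d/M)|Pv|^2$,

$$|\mathbf Z^\perp Rv|^2\ge cn\big(|Pv|^2+|HRv|^2\big)\quad\text{for all }v\in\mathbb R^m. \tag{11}$$

So $\mathbf Z^\perp R$ has rank $r$, and its nonzero singular values are at least $c\sqrt n$. Because $\varepsilon=O(\log^{-3/2}d)$, Weyl's inequality gives $\hat r=r$.

By the Eckart–Young theorem, $\|\hat N\hat Q\|_F\le\|E\|_F$, and thus $\|\mathbf Z^\perp R\hat Q\|_F\le2\|E\|_F$. Applying (11) to the columns of $\hat Q$ yields

$$\|P\hat Q\|_F+\|HR\hat Q\|_F\le C\varepsilon.$$

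The first term equals $\|\hat P-P\|_F/\sqrt2$, since the two projections have the same rank. The bound on the second term shows $\|\hat B\hat Q-S\hat Q\|_F\le C\varepsilon$. Hence, $\hat S$ is within $C\varepsilon$ of

$$S\hat Q+\hat QS\hat P=S-\hat PS\hat P.$$

This matrix is within $2\|S\|\|\hat P-P\|_F\le C\varepsilon$ of $S^\circ$, which proves (a).

For part (b), the function $f_i(x)=(S\bar x+h)_i$ is feasible for (5) and satisfies $\sigma(f_i)=q_i$ exactly. The argument of Step 4 gives $\hat\Theta=\mathbf XS+E$ with $\|E\|_F^2\le Cd^2\log^{\bar r}d$, with probability at least $1-\delta$. Then $\|\hat N\|\le\|E\|_F<\sqrt n/\log d$, so $\hat r=0$. ∎

### 4.2 Proof of Theorem 3

We use Assouad's method. Take binary items, $R=(1,\dots,1)$, $h=0$, and a standard normal trait. Let the entries $S_{ij}=\pm\gamma$ for $i<j$ have independent uniform signs, where $\gamma=1/(5\sqrt N)$. By Lemma 1, all these models satisfy Assumption 1.

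Flipping one sign changes $\log p(\cdot\mid z)$ by a function with range $2\gamma$. By Hoeffding's lemma, the Kullback–Leibler divergence between the two sample distributions is at most $N\gamma^2/2$. By Pinsker's inequality, their total variation distance is at most $1/10$. So each sign is guessed wrongly with probability at least $0.45$.

It follows that with probability at least $0.38$, at least a tenth of the signs of $\hat S$ above the diagonal are wrong. In that case, $\|\hat S-S\|_F\ge cd\gamma$. Finally, $\mathbb E\|PSP\|_F^2\le2\gamma^2$, so $\|S-S^\circ\|_F\le10\gamma$ with probability at least $0.98$. Some choice of signs does at least as badly as the average. ∎

### 4.3 Proof of Theorem 1

**Part (a).** Apply Theorem 2(a) to both models with $n=d^3$, $\bar r=\lfloor M\rfloor$, and $\delta=1/3$. The samples have the same distribution, so some outcome satisfies both guarantees. The triangle inequality finishes the proof.

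**Part (b).** Suppose that $\|S-\tilde S\|_F\ge c$ along a sequence of pairs with $d\to\infty$. Assumption 1(b) bounds the normal covariance matrices from above and below. Linear changes of trait coordinates with bounded norm and bounded inverse preserve Assumption 1, up to the constant. By such changes and part (a), we may assume that $\operatorname{Cov}(Z)=I$ and

$$\|\tilde R-R\|_F=o(\sqrt d),\qquad\|S-\tilde S-R^\top AR/d\|_F=o(1).$$

Here, $A$ is a symmetric $r\times r$ matrix with $c\le\|A\|\le C$.

Couple the two models through the same $X$. They have the same functions $q_i$, and $\sigma$ is bi-Lipschitz on bounded sets. We apply Lemma 4 to both models and use that $\zeta(X)=Z+o_{\mathbb P}(1)$ on $\{|Z|\le L-2\}$. Since $L$ is arbitrary, we obtain

$$\big|(S-\tilde S)\bar X+h-\tilde h+R^\top Z-\tilde R^\top\tilde Z\big|=o_{\mathbb P}(\sqrt d).$$

Multiplying by $(RR^\top)^{-1}R$ and using Lemma 2(ii) gives, for a bounded vector $b$,

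$$\tilde Z=Z+A\nabla\psi(Z)+b+o_{\mathbb P}(1),\qquad\nabla\tilde\psi(\tilde Z)=\nabla\psi(Z)+o_{\mathbb P}(1).$$

Pass to a subsequence along which $r$ is constant and $A$, $b$, and both normal laws converge. By Montel's theorem, we may assume that $\nabla\psi$ and $\nabla\tilde\psi$ converge too, together with their derivatives. We keep the notation for the limits. Then $A\neq0$, the map $G(z)=z+A\nabla\psi(z)+b$ carries $\pi$ to $\tilde\pi$, and $\nabla\tilde\psi\circ G=\nabla\psi$. The last identity shows that $G$ is injective. Differentiating it gives

$$J(z)^{-1}+A=\tilde J(G(z))^{-1}\succ0. \tag{12}$$

Since $G(z)-z$ is bounded, a comparison of tails shows that both normal laws have covariance $I$. With $\bar J=\mathbb EJ(Z)\succ0$, Stein's identity then yields

$$A\bar J+\bar JA+A\operatorname{Cov}(\nabla\psi(Z))A=0.$$

Evaluating this quadratic form at an eigenvector of $A$ shows that $A$ has no positive eigenvalue. Together with (12), this places the eigenvalues of $\partial G(z)=I+AJ(z)$ in $(0,1]$. One of them is below $1$, because $A\ne0$. Hence $\mathbb E\log\det\partial G(Z)<0$. By the change of variables formula, this expectation is the difference of the entropies of $\tilde\pi$ and $\pi$. That difference is zero, which is a contradiction.

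**Part (c).** For a small constant $a>0$ and an independent standard normal vector $\xi$, put

$$\tilde Z=Z+aR\bar X/d+\sqrt{a/d}\;\xi.$$

Let $\tilde S$ be $S-aR^\top R/d$ with its diagonal groups set to zero. These groups contribute a linear function of $\bar x$, which we absorb into $\tilde h$. Expanding the Gaussian density shows that $(X,Z,\tilde Z)$ has density proportional to

$$\pi(z)\exp\Big\{-d\psi(z)-\frac d{2a}|\tilde z-z|^2\Big\}\exp\Big\{\tfrac12\bar x^\top\tilde S\bar x+\tilde h^\top\bar x+\tilde z^\top R\bar x\Big\}.$$

So $(X,\tilde Z)$ follows Model (1) with parameters $(\tilde S,\tilde h,R)$, and $\|S-\tilde S\|_F\ge a/M-o(1)$. For small $a$, Lemma 1 applies to $\tilde S$. Assumption 1(a) and the exponential moment bound are clear. It remains to bound the Fisher information of $\tilde\pi$.

Let $t(z)=z+a\nabla\psi(z)$ and $U=\tilde Z-t(Z)$. Then $\mathbb E[U\mid Z]=0$ and $\mathbb E[|U|^4\mid Z]\le C/d^2$. The gradients of the log-density of $(Z,\tilde Z)$ in its two arguments are

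$$s_1=\nabla\log\pi(Z)+\frac daU,\qquad s_2=d\nabla\tilde\psi(\tilde Z)-\frac da(\tilde Z-Z).$$

Put $V(z)=I-a\tilde J(t(z))$, which is bounded and has bounded derivatives. Expanding $s_2$ around $t(Z)$ and using $\mathbb E[s_2\mid Z]=0$ gives

$$s_2=-\frac daV(Z)U+O(1+d|U|^2).$$

Hence, $s_2+Vs_1$ has a bounded second moment. Integration by parts in $z$ shows $\mathbb E[Vs_1+\operatorname{div}V\mid\tilde Z]=0$, where the divergence is taken row-wise. Therefore,

$$\nabla\log\tilde\pi(\tilde Z)=\mathbb E[s_2\mid\tilde Z]=\mathbb E[s_2+Vs_1+\operatorname{div}V\mid\tilde Z]$$

has a bounded second moment as well. ∎

## 5 Conclusion

We showed that, under Assumption 1, direct and indirect interactions in long tests can be separated without any sparsity. The separating signal is the variation of the test information along the trait scale, which we proved to be always present. It leads to a polynomial-time estimator whose rate for the direct interactions is, up to logarithmic factors, the best possible even with observed traits.

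Several limitations remain. The results are asymptotic in $d$, and the constants, including the tuning parameters $\tau$ and $K$, are not explicit because Lemma 3 uses compactness. We have not evaluated the estimator empirically. For normal traits, we prove that $PSP$ is asymptotically identifiable but give no rate. Finally, our recovery guarantee does not cover direct interactions that are strong enough to cause phase transitions.

## References

[Barvinok and Barvinok, 2021] A. Barvinok and N. Barvinok. More on zeros and approximation of the Ising partition function. arXiv:2005.11232, 2021.

[Chandrasekaran *et al.*, 2012] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4), 2012.

[Chatterjee, 2007] S. Chatterjee. Estimation in spin glasses: A first step. *The Annals of Statistics*, 35(5), 2007.

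[Chen *et al.*, 2016] Y. Chen, X. Li, J. Liu, and Z. Ying. A fused latent and graphical model for multivariate binary data. arXiv:1606.08925, 2016.

[Chen *et al.*, 2021] Z. Chen, K. Liu, and E. Vigoda. Spectral independence via stability with applications to Holant-type problems. In *FOCS*, 2021.

[Dagan *et al.*, 2021] Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros. Learning Ising models from one or multiple samples. In *STOC*, 2021.

[Diaconis and Ylvisaker, 1979] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *The Annals of Statistics*, 7(2), 1979.

[Graham, 2008] B. S. Graham. Identifying social interactions through conditional variance restrictions. *Econometrica*, 76(3), 2008.

[Holland, 1990] P. W. Holland. The Dutch identity: A new tool for the study of item response models. *Psychometrika*, 55(1), 1990.

[Kruis and Maris, 2016] J. Kruis and G. Maris. Three representations of the Ising model. arXiv:1606.04010, 2016.

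[Marsman *et al.*, 2018] M. Marsman, D. Borsboom, J. Kruis, S. Epskamp, R. van Bork, L. J. Waldorp, H. L. J. van der Maas, and G. Maris. An introduction to network psychometrics: Relating Ising network models to item response theory models. *Multivariate Behavioral Research*, 53(1), 2018.

[Nussbaum and Giesen, 2020] F. Nussbaum and J. Giesen. Disentangling direct and indirect interactions in polytomous item response theory models. In *IJCAI*, 2020.

[Ravikumar *et al.*, 2010] P. Ravikumar, M. J. Wainwright, and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *The Annals of Statistics*, 38(3), 2010.

[Rigobon, 2003] R. Rigobon. Identification through heteroskedasticity. *The Review of Economics and Statistics*, 85(4), 2003.

[Shah *et al.*, 2022] A. Shah, R. Dwivedi, D. Shah, and G. W. Wornell. On counterfactual inference with unobserved confounding. arXiv:2211.08209, 2022.

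[van der Maas *et al.*, 2006] H. L. J. van der Maas, C. V. Dolan, R. P. P. P. Grasman, J. M. Wicherts, H. M. Huizenga, and M. E. J. Raijmakers. A dynamical model of general intelligence: The positive manifold of intelligence by mutualism. *Psychological Review*, 113(4), 2006.

[Zhang and Stout, 1997] J. Zhang and W. Stout. On Holland's Dutch identity conjecture. *Psychometrika*, 62(3), 1997.

[Zhang *et al.*, 2017] Y. Zhang, E. Levina, and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104(4), 2017.
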